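# One Pseudo-Count from Bayes: Conservative Value Priors Nearly Solve Bayes-Adaptive MDPs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Offline reinforcement learning, Bayes-adaptive MDPs, Dirichlet priors, hardness of approximation.

## Summary

A conservative value prior (CVP) pulls a temporal-difference (TD) critic towards a low value. CVPs were proposed as a way to maximise posterior expected value, but their Bayesian justification covers only deterministic environments. In a stochastic environment, the exact Bayesian problem is a Bayes-adaptive Markov decision process (MDP). Solving it requires a posterior over world models and a policy with memory. We prove that the tabular CVP critic nearly solves this problem while using neither. The error does not depend on the horizon, the size of the MDP or the dataset, and its order is optimal.

## Contribution(s)

1. For prior strength $\lambda$, the critics of strengths $\lambda+1$ and $\lambda-1$ bracket the Bayes-adaptive optimum at every state. The greedy policy of the first earns at least $\mathrm{OPT}^{1+2/\lambda}$.
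   **Context:** Earlier polynomial-time approximations use bonuses or pseudo-counts that grow polynomially with the horizon (Kolter & Ng, 2009; Araya-López et al., 2012).
2. The resulting error $O(1/\lambda)$ is optimal in two senses. Memory can be worth $\Omega(1/\lambda)$, and finding a stationary policy within $c/\lambda$ of the best one is NP-hard.
   **Context:** The hardness holds for independent Dirichlet posteriors produced by datasets of polynomial size.
3. Adding $k$ pseudo-counts bounds the $k$-th posterior moment of a policy's value, which gives credible intervals from two TD computations.
   **Context:** Uncertainty Bellman equations assume an acyclic MDP (O'Donoghue et al., 2018; Luis et al., 2023). Our bound allows cycles.

## Abstract

We study posterior expected value maximisation in discounted MDPs with independent Dirichlet posteriors. The prior gives each state-action $\lambda$ pseudo-counts on the lowest value, and values are scaled to $[0,1]$. For every $\lambda>0$, one regularised TD fixed point yields a deterministic stationary policy that is within $2/(e\lambda)$ of the best history-dependent policy, from every state. For $\lambda\ge1$ we prove matching lower bounds on the value of memory and on polynomial-time approximation. For $\lambda=0$ no such guarantee exists. The main tool is a horizon-free bound on the effect of one observation on an optimal value function. It also shows that a single optimistic pseudo-count suffices for near-Bayesian exploration.

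## 1 Introduction

Bayesian decision theory tells an offline agent to maximise posterior expected return. Valdettaro, Li and Faisal pursue this principle with a prior under which values are low unless the data show otherwise. Their practical algorithm adds a quadratic penalty to the critic loss and outputs a Markov policy. They identify a principled formulation of offline reinforcement learning (RL) along these lines as an open challenge. They also expect a fully Bayesian treatment of stochastic environments to need a world model.

There are good reasons to expect this. When a trajectory can revisit a state-action, value is a nonlinear function of the transition probabilities, so its posterior mean satisfies no Bellman equation on the state space. The agent also learns during deployment, and policies with memory can be far better than stationary ones (Ghosh et al., 2022).

We show that a value prior controls both effects. Let $V_\lambda$ be the CVP critic's value at regularisation strength $\lambda$, and let $B^*_\lambda$ be the Bayes-adaptive optimum under the corresponding Dirichlet prior. Then

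$$V_{\lambda+1}\ \le\ B^*_\lambda\ \le\ V_{\lambda-1},$$

and a stationary policy earns at least the lower bound. All of the nonlinearity, and everything that can be learned during deployment, is worth at most one pseudo-count per state-action.

Section 4 states this result and its matching lower bounds. Section 5 treats posterior uncertainty and exploration. Section 6 shows that one choice of $\lambda$ makes the same policy both nearly Bayes-optimal and nearly minimax optimal.

## 2 Related Work

**Bayes-adaptive planning.** The Dirichlet Bayes-adaptive MDP is the standard model of Bayesian RL (Martin, 1967; Duff, 2002). Tree search over beliefs has worst-case cost exponential in the horizon $H$. The closest polynomial-time results are optimistic. Kolter & Ng (2009) dominate the Bayes-optimal value with a bonus of order $H^2/n$, and Araya-López et al. (2012) do so with $H$ artificial transitions. Pseudo-transitions to a best state appear in Szita & Lőrincz (2008), and transitions to a worst state in Kidambi et al. (2020). We know of no earlier guarantee against the Bayes-adaptive optimum that is uniform in the horizon, the counts and the size of the MDP.

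**Posterior values of Markov policies.** Delage & Mannor (2010) use second-order expansions that become accurate for large counts. Valdettaro & Faisal (2024) optimise posterior expected value by stochastic gradients over sampled models. Recent Bayesian offline methods sample dynamics models (Lin et al., 2026) or add an uncertainty penalty to a Gaussian process critic (Guo, 2026). Optimising one policy over a finite mixture of MDPs is NP-hard (Steimle et al., 2021), but such mixtures correlate different state-actions.

**Dirichlet environments and frozen values.** Enriquez & Sabot (2006) compare an averaged random walk in a Dirichlet environment with a Markov chain whose parameters are shifted by one. Their integration-by-parts bound is the uncontrolled analogue of our upper bound, and it does not cover policies that learn. Our proofs freeze the value of one state-action, a device that comes from the absorbing-MDP analysis of Agarwal et al. (2020).

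## 3 Problem Setting and Probabilistic Model

**Setting and notation.** Let $\gamma\in(0,1)$ and $H=1/(1-\gamma)$. The set $X$ of state-actions is finite, and a nonempty subset $X(s)$ is available at state $s$. These subsets may overlap, so aggregation of continuous states is allowed.

Choosing $x\in X$ produces an *outcome* $j\sim P_x$. An outcome is either a transition $(r,s')$ with $r\in[0,1-\gamma]$, or a terminal payoff $u\in[0,1]$. All returns therefore lie in $[0,1]$. We write $\bot$ and $\top$ for the terminal payoffs $0$ and $1$, and $V^\pi_P$ for the value of policy $\pi$ in environment $P$.

**Probabilistic model.** A *count table* $\alpha$ gives each $x$ finitely many real weights $\alpha_x(j)\ge0$, with total $N_x>0$. It defines the belief under which the $P_x\sim\mathrm{Dirichlet}(\alpha_x)$ are independent. Under this belief, outcome $j$ has probability $\alpha_x(j)/N_x$. Observing it adds one to $\alpha_x(j)$, giving a table that we denote by $\alpha+e_{x,j}$.

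For a history-dependent, possibly randomised policy $\sigma$, define

$$B^\sigma_\alpha(s)=\mathbb E\,V^\sigma_P(s),\qquad B^*_\alpha(s)=\sup_\sigma B^\sigma_\alpha(s).$$

**TD fixed points.** For $Q:X\to[0,1]$, the target of outcome $j$ is

$$y_j(Q)=\begin{cases}r+\gamma\max_{x'\in X(s')}Q(x')&\text{if }j=(r,s'),\\ u&\text{if }j\text{ is the terminal payoff }u.\end{cases}$$

By contraction, the equations

$$N_x\,Q(x)=\sum_j\alpha_x(j)\,y_j(Q)\qquad(x\in X)\tag{1}$$

have a unique solution $Q_\alpha$. Put $V_\alpha(s)=\max_{x\in X(s)}Q_\alpha(x)$. For a stationary policy $\pi$, define $V^\pi_\alpha$ in the same way, with averages under $\pi$ in place of maxima.

**Conservative value priors.** Let $\alpha+k\bot$ and $\alpha+k\top$ denote $\alpha$ with $k$ counts of the named outcome added at *every* $x$. Let $D$ hold the dataset's outcome counts plus any prior base counts, with totals $n_x\ge0$. A conservative prior of strength $\lambda$ gives the posterior $D+\lambda\bot$. Zero base counts are allowed, as the usual Bayesian bootstrap limit.

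We abbreviate the subscript $D+\lambda\bot$ to $\lambda$. Equation (1) becomes

$$Q_\lambda(x)=\frac{\sum_jD_x(j)\,y_j(Q_\lambda)}{n_x+\lambda}.$$

With zero base counts, this is the fixed point of repeatedly minimising

$$\sum_{i\in\text{dataset}}(Q(x_i)-y_i)^2+\lambda\sum_xQ(x)^2$$

with the targets $y_i$ frozen. That is the tabular CVP loss with uniform pseudo-data and a target network. Any prior mean at or below the least possible return can be moved to $0$ by a change of units. Linear programming computes $Q_\lambda$ in polynomial time.

## 4 Conservative Value Priors Are Nearly Bayes-Optimal

**Theoretical results.** The following theorem holds for every $D$ and $\gamma$.

**Theorem 1.** *Let $\lambda>0$ and let $\hat\pi$ be greedy for $Q_{\lambda+1}$. At every state $s$:*

*(i) $V_{\lambda+1}(s)\le B^{\hat\pi}_\lambda(s)\le B^*_\lambda(s)$. If $\lambda>1$, then also $B^*_\lambda(s)\le V_{\lambda-1}(s)$.*

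*(ii) $\displaystyle B^{\hat\pi}_\lambda(s)\ \ge\ B^*_\lambda(s)^{1+2/\lambda}\ \ge\ B^*_\lambda(s)-\frac{2}{e\lambda}$.*

*Neither shift by one in (i) can be reduced.*

The proof is in Appendix A. Part (i) also gives a certificate for the dataset at hand: two critics suffice to bound how much any further Bayesian planning could gain.

**Why one count suffices.** One observation changes a transition distribution by about $1/N_x$. The usual perturbation bound then lets values move by $H/N_x$. On average over the observation, the factor $H$ disappears.

**Lemma 2.** *For any count table $\alpha$ and any $x$, let $v=Q_\alpha(x)$. Then*

$$\Big|\sum_j\alpha_x(j)\,y_j\big(Q_{\alpha+e_{x,j}}\big)-N_x\,v\Big|\ \le\ v(1-v).$$

An update at $x$ is amplified only if the agent can return to $x$ many times. But an outcome that allows a nearly certain return has a target close to $v$, so it causes a small update. Because values are bounded, these two effects offset each other, even when the policy is re-optimised after the observation.

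**Matching lower bounds.** The next theorem, proved in Appendix B, allows stationary policies to be randomised.

**Theorem 3.** *Fix $\lambda\ge1$.*

*(i) For some dataset, discount and state $s$, every stationary $\pi$ satisfies $B^\pi_\lambda(s)\le B^*_\lambda(s)-1/(1024\lambda)$.*

*(ii) Given a list of transitions, $\gamma$ and $s$, it is NP-hard to find a stationary policy whose posterior expected value at $s$ is within $1/(2048\lambda)$ of the best stationary policy's.*

*If instead $\lambda=0$, then for every $\varepsilon>0$ there is an instance with $B^*_0(s)\ge1-\varepsilon$ and $B^\pi_0(s)\le\varepsilon$ for all stationary $\pi$.*

Thus, for $\lambda\ge1$, the worst-case value of memory is $\Theta(1/\lambda)$. Unless P = NP, this is also the best accuracy to which posterior expected value can be maximised over stationary policies in polynomial time.

## 5 Uncertainty via Pseudo-Counts

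The results of this section hold for every count table, conservative or not.

### 5.1 Posterior Moments and Credible Intervals

**Theorem 4.** *Let $P$ be drawn from the belief $\alpha$. For every stationary $\pi$, state $s$ and real $k\ge1$,*

$$\mathbb E\big[V^\pi_P(s)^k\big]\le V^\pi_{\alpha+k\top}(s)^k,\qquad \mathbb E\big[(1-V^\pi_P(s))^k\big]\le\big(1-V^\pi_{\alpha+k\bot}(s)\big)^k.$$

*Consequently, with posterior probability at least $1-\delta$,*

$$V^\pi_{\alpha+k\bot}(s)-\frac{\log(2/\delta)}{k}\ \le\ V^\pi_P(s)\ \le\ V^\pi_{\alpha+k\top}(s)+\frac{\log(2/\delta)}{k}.$$

The proof is in Appendix C. The interval needs no ensemble and no union bound over states. If every state-action used by $\pi$ has $N_x\ge n\ge H$, the two critics differ by at most $Hk/n$. A suitable $k$ then gives width $O\big(\sqrt{H\log(2/\delta)/n}\big)$.

### 5.2 Near-Bayesian Exploration

**Theorem 5.** *For every count table, $B^*_\alpha\le V_{\alpha+\top}$.*

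*Moreover, let $\sigma$ act greedily for $Q_{\alpha_t+\top}$, where $\alpha_t$ is the posterior at time $t$. For $\varepsilon\in(0,1)$, the expected number of times at which $B^\sigma_{\alpha_t}(s_t)<B^*_{\alpha_t}(s_t)-\varepsilon$ is at most*

$$\frac{2H|X|}{\varepsilon}\Big(2+\log\frac{2H}{\varepsilon}\Big).$$

The expectation is under the initial belief, and the proof is in Appendix D. With rewards in $[0,1]$, the bound reads $\tilde O(|X|H^2/\varepsilon)$. The corresponding bounds of Kolter & Ng (2009) and Araya-López et al. (2012) are $\tilde O(|X|H^6/\varepsilon^2)$ and $\tilde O(|X|H^4/\varepsilon^2)$. Theirs are stated with high probability and use $H$-step planning.

## 6 Choosing the Prior Strength

Theorem 1 improves as $\lambda$ grows, so it matters whether strong priors also perform well in a fixed environment.

Let $X=\mathcal S\times\mathcal A$, and let $D$ consist of $N$ independent transitions with $x\sim\mu$ and $j\sim P_x$. Rescale rewards to $[(1-\gamma)/2,\,1-\gamma]$, which places the prior value strictly below all true values. Say that $\pi$ is *$C$-covered* from a start distribution $\eta$ if its normalised discounted occupancy is at most $C\mu$.

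**Proposition 6.** *Let $L=\log(3|X|(N+1)/\delta)$ and $\ell=\lambda+1\ge20L$. With probability at least $1-\delta$, for every $\eta$ and every deterministic stationary $\pi$ that is $C$-covered from $\eta$,*

$$\mathbb E_{s\sim\eta}\big[V^\pi_P(s)-V^{\hat\pi}_P(s)\big]\le\frac{6L}{\ell}+\frac{3\ell H|\mathcal S|C}{N}.$$

The proof is in Appendix E. Balancing the terms gives $O\big(\sqrt{H^3|\mathcal S|CL/N}\big)$ for rewards in $[0,1]$. This is the known minimax rate up to logarithms (Rashidinejad et al., 2021; Li et al., 2024). The new point is that, by Theorem 1, the same policy's distance from the Bayes-adaptive optimum is smaller than this statistical bound.

## 7 Discussion and Limitations

Under a conservative Dirichlet prior, a regularised critic approximates the fully Bayesian decision and bounds the posterior uncertainty. It never samples a world model or searches over beliefs.

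The results require independent Dirichlet beliefs. They do not cover correlated Gaussian process priors or neural critics. They concern the TD fixed point, which differs from the Bellman-residual minimiser in the original CVP theory. Bayes-optimality is relative to a prior under which poorly observed actions may end the episode, and Theorem 3 shows that the guarantee fails without it. The constants in Theorems 1(ii) and 3 do not match. Finally, our hardness result concerns stationary policies, so an efficient policy with memory might achieve error $o(1/\lambda)$.

## Broader Impact Statement

This work is theoretical. Its credible intervals are conditional on the Markov model and the prior, and both should be checked before use in high-stakes decisions.

## References

A. Agarwal, S. Kakade, and L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.

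M. Araya-López, V. Thomas, and O. Buffet. Near-optimal BRL using optimistic local transitions. *ICML*, 2012.

E. Delage and S. Mannor. Percentile optimization for Markov decision processes with parameter uncertainty. *Operations Research*, 2010.

M. O. Duff. *Optimal Learning: Computational Procedures for Bayes-Adaptive Markov Decision Processes*. PhD thesis, University of Massachusetts Amherst, 2002.

N. Enriquez and C. Sabot. Random walks in a Dirichlet environment. *Electronic Journal of Probability*, 2006.

S. Fortune, J. Hopcroft, and J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science*, 1980.

D. Ghosh, A. Ajay, P. Agrawal, and S. Levine. Offline RL policies should be trained to be adaptive. *ICML*, 2022.

W. Guo. Bayesian transfer for offline Q-learning with multi-task Gaussian processes. arXiv:2611.10965, 2026.

R. Kidambi, A. Rajeswaran, P. Netrapalli, and T. Joachims. MOReL: Model-based offline reinforcement learning. *NeurIPS*, 2020.

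J. Z. Kolter and A. Y. Ng. Near-Bayesian exploration in polynomial time. *ICML*, 2009.

G. Li, L. Shi, Y. Chen, Y. Chi, and Y. Wei. Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics*, 2024.

H. Lin, D. Zhang, Y. Sun, M. Li, N. Yang, and H. Zhang. Offline policy optimization with posterior sampling. arXiv:2605.07393, 2026.

C. E. Luis, A. G. Bottero, J. Vinogradska, F. Berkenkamp, and J. Peters. Model-based uncertainty in value functions. *AISTATS*, 2023.

J. J. Martin. *Bayesian Decision Problems and Markov Chains*. Wiley, 1967.

B. O'Donoghue, I. Osband, R. Munos, and V. Mnih. The uncertainty Bellman equation and exploration. *ICML*, 2018.

P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, and S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. *NeurIPS*, 2021.

L. N. Steimle, D. L. Kaufman, and B. T. Denton. Multi-model Markov decision processes. *IISE Transactions*, 2021.

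I. Szita and A. Lőrincz. The many faces of optimism: A unifying approach. *ICML*, 2008.

F. Valdettaro and A. A. Faisal. Offline Bayesian aleatoric and epistemic uncertainty quantification and posterior value optimisation in finite-state MDPs. *UAI*, 2024.

F. Valdettaro, Y. Li, and A. A. Faisal. Conservative value priors: A Bayesian path to offline reinforcement learning.

# Supplementary Materials

## A Proof of Theorem 1

**Freezing one value.** Fix $x$. For $z\in[0,1]$, let $Q^{[z]}$ solve (1) at all $x'\ne x$, with $Q^{[z]}(x)=z$. Put $\varphi_j(z)=y_j(Q^{[z]})$. These functions do not depend on the counts at $x$. By uniqueness, $Q_\alpha=Q^{[v]}$ for $v=Q_\alpha(x)$.

The function $Q^{[z]}$ is the optimal action-value function of an MDP in which choosing $x$ ends the episode with payoff $z$. The value of each deterministic stationary policy in that MDP is affine in $z$. Hence $\varphi_j$ is a maximum of finitely many functions

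$$z\mapsto a+hz,\qquad a\ge0,\quad 0\le h\le\gamma,\quad a+h\le1.\tag{2}$$

In particular, $\varphi_j$ is convex, nondecreasing and $\gamma$-Lipschitz.

**Proof of Lemma 2.** Write $\alpha_i=\alpha_x(i)$, $N=N_x$, $y_i=\varphi_i(v)$ and $v_j=Q_{\alpha+e_{x,j}}(x)$. Equation (1) at $x$, before and after the update, gives

$$Nv=\sum_i\alpha_iy_i,\qquad (N+1)v_j=\sum_i\alpha_i\varphi_i(v_j)+\varphi_j(v_j).$$

Let $c_{ij}\in[0,\gamma]$ be the slope of the chord of $\varphi_i$ between $v$ and $v_j$, with $c_{ij}=0$ if $v_j=v$. Subtracting the two equations yields

$$v_j-v=\frac{y_j-v}{\sum_i\alpha_i(1-c_{ij})+1-c_{jj}}.\tag{3}$$

If $v\in\{0,1\}$, then $y_j=v$ whenever $\alpha_j>0$. So $v_j=v$ for these $j$, and the lemma holds.

Now let $0<v<1$. By convexity, every chord of $\varphi_i$ with an endpoint at $v$ has slope at most

$$h_i=\frac{\varphi_i(1)-y_i}{1-v}\le\gamma.$$

From (2) we have $\varphi_i(1)\le1$ and $v\varphi_i(1)\le y_i$. These give $h_i\le(1-y_i)/(1-v)$ and $h_i\le y_i/v$ respectively. Therefore

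$$1-h_i\ \ge\ \frac{(y_i-v)_+}{1-v}+\frac{(v-y_i)_+}{v},$$

since at most one term on the right is nonzero.

As $v$ is the weighted mean of the $y_i$, the sums $\sum_i\alpha_i(y_i-v)_+$ and $\sum_i\alpha_i(v-y_i)_+$ have a common value $m$. Thus

$$Z:=\sum_i\alpha_i(1-h_i)\ \ge\ \frac{m}{v(1-v)},\qquad Z>0.$$

The denominator in (3) is at least $Z$. So $\varphi_j(v_j)-y_j=c_{jj}(v_j-v)$ lies between $0$ and $(y_j-v)/Z$. Summing with weights $\alpha_j$ gives

$$\Big|\sum_j\alpha_j\varphi_j(v_j)-Nv\Big|\le\frac mZ\le v(1-v).$$

Since $\varphi_j(v_j)=y_j(Q_{\alpha+e_{x,j}})$, this proves the lemma. ∎

**The upper bound.** We show that $B^*_{\alpha+\bot}\le V_\alpha$ for every count table $\alpha$. Assign the potential $V_\alpha(s)$ to an agent at state $s$ with belief $\alpha+\bot$, and potential zero after termination.

Suppose the agent chooses $x\in X(s)$, and let $v=Q_\alpha(x)$. The extra $\bot$ pays nothing. By Lemma 2, the expected payoff plus discounted next potential is

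$$\frac{1}{N_x+1}\sum_j\alpha_x(j)\,y_j(Q_{\alpha+e_{x,j}})\le\frac{N_xv+v}{N_x+1}=v\le V_\alpha(s).$$

Accumulated discounted payoff plus discounted potential is therefore a bounded supermartingale under every policy. Letting time tend to infinity proves the claim. Taking $\alpha=D+(\lambda-1)\bot$ gives $B^*_\lambda\le V_{\lambda-1}$.

**The lower bound.** The second inequality of Theorem 4, with $k=1$, says that $B^\pi_\lambda\ge V^\pi_{\lambda+1}$. Its proof does not use Theorem 1. For the greedy policy, $V^{\hat\pi}_{\lambda+1}=V_{\lambda+1}$. This completes (i).

**Comparing prior strengths.** Define a *reference process* that samples and updates outcomes using $D$ alone. It stops with payoff zero if it chooses a state-action with no counts. Let $n_t$ be the current count total of the state-action chosen at time $t$, and let $R_t$ be the reward or terminal payoff.

Under $D+\lambda\bot$, step $t$ draws one of the $\lambda$ pseudo-counts with probability $\lambda/(n_t+\lambda)$. Otherwise it follows the reference process. Hence, for every policy $\sigma$,

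$$B^\sigma_\lambda(s)=\mathbb E^\sigma_{\rm ref}\sum_t\gamma^tR_t\,w_t(\lambda),\qquad w_t(\lambda)=\prod_{i\le t}\frac{n_i}{n_i+\lambda}.\tag{4}$$

For $p\ge1$, Bernoulli's inequality gives $1+p\lambda/n\le(1+\lambda/n)^p$, so $w_t(p\lambda)\ge w_t(\lambda)^p$. Also $\sum_t\gamma^tR_t\le1$ on every path, so (4) integrates $w_t$ against a measure of mass at most one. Jensen's inequality gives $B^\sigma_{p\lambda}\ge(B^\sigma_\lambda)^p$.

Take $p=1+2/\lambda$ and the supremum over $\sigma$. Applying (i) at strengths $\lambda$ and $\lambda+2$,

$$B^{\hat\pi}_\lambda\ \ge\ V_{\lambda+1}\ \ge\ B^*_{\lambda+2}\ \ge\ (B^*_\lambda)^{1+2/\lambda}.$$

Finally, $z-z^{1+\varepsilon}\le\varepsilon z\log(1/z)\le\varepsilon/e$ on $[0,1]$. This proves (ii).

**Sharpness.** Both examples have one state and one action.

First let $D$ contain one self-transition with reward $1-\gamma$. The continuation probability $q$ has law $\mathrm{Beta}(1,\lambda)$. As $\gamma\to1$,

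$$HB^*_\lambda\to\mathbb E\frac{q}{1-q}=\frac1{\lambda-1},\qquad HV_\ell\to\frac1\ell.$$

So a universal bound $B^*_\lambda\le V_\ell$ requires $\ell\le\lambda-1$.

Next let $D$ contain one outcome $\top$ and $b$ self-transitions with reward zero. Let $b\to\infty$ with $(1-\gamma)b=K$ fixed. Represent the Dirichlet law by independent Gamma variables $G_a$ of shape $a$. Then

$$B^*_\lambda\to\mathbb E\frac{G_1}{G_1+G_\lambda+K}=\frac1K-\frac{\lambda+2}{K^2}+O(K^{-3}),\qquad V_\ell=\frac1{K+1+\ell}.$$

Taking $K$ large, a universal bound $V_\ell\le B^*_\lambda$ requires $\ell\ge\lambda+1$. ∎

## B Proof of Theorem 3

We use the following result of Fortune et al. (1980). Given a directed graph $G$ and distinct vertices $u_1,u_2,t_1,t_2$, it is NP-complete to decide whether there are vertex-disjoint paths from $u_1$ to $t_1$ and from $u_2$ to $t_2$.

**Construction.** Let $G$ have $m$ vertices. Put

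$$n=\lceil\lambda\rceil,\quad g=\frac1{128\lambda},\quad H=\lceil32m/g\rceil,\quad M=\lceil16H\lambda/g\rceil,\quad\gamma=1-1/H.$$

The dataset is as follows.

- The start state has one action, with $M$ recorded transitions to each of $t_1$ and $t_2$.
- Vertex $t_i$ has one action $x_i$, recorded $n$ times. It is the first step of a private deterministic corridor of $H$ steps ending at $u_i$. Each corridor step pays $1-\gamma$.
- Every other vertex of $G$ has one deterministic action per outgoing edge, and a self-loop.

All deterministic actions other than $x_1,x_2$ are recorded $M$ times. Rewards outside the corridors are zero. The dataset has size polynomial in $m$.

**An upper bound for all policies.** In the reference process, let $i_1,i_2,\dots$ be the finite or infinite sequence of corridors entered. Let $m_l$ be the number of earlier occurrences of $i_l$, and put $\kappa=\gamma^H\in[1/4,1/e]$.

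In (4), ignore the time spent outside the corridors, and drop the factors of $w_t$ from actions other than $x_1,x_2$. This gives $B^\sigma_\lambda\le\mathbb E^\sigma_{\rm ref}F$, where

$$F=\sum_k(1-\kappa)\kappa^{k-1}\prod_{l\le k}\frac{n+m_l}{n+m_l+\lambda}.$$

An infinite constant sequence maximises every term. Call its value $F^*$. If $i_2$ is absent or differs from $i_1$, the second term loses at least

$$\kappa(1-\kappa)\cdot\frac{n}{n+\lambda}\cdot\frac{\lambda}{(n+\lambda)(n+1+\lambda)}\ \ge\ \frac3{16}\cdot\frac12\cdot\frac1{12\lambda}=g.$$

**Returning to the same corridor.** Suppose a policy always travels from $u_i$ to $t_i$ along a simple path. Its $k$-th corridor is delayed by at most $km$ steps. Relative to $F^*$, the delays cost at most

$$\sum_k(1-\kappa)\kappa^{k-1}\frac{km}{H}\le\frac{2m}{H}.$$

Each dropped factor is at least $1-\lambda/M$. Restoring these factors costs at most $\sum_t(1-\gamma)\gamma^t(t+1)\lambda/M=H\lambda/M$. The policy therefore has value at least $F^*-g/8$. If disjoint paths exist, such a policy can be chosen stationary.

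**Stationary policies need disjoint paths.** Fix a stationary $\pi$. Let $p_i(v)$ be the probability that the reference walk from $v$ hits $\{t_1,t_2\}$ and does so first at $t_i$. Since $p_1+p_2\le1$, the sets $A_i=\{v:p_i(v)>1/2\}$ are disjoint.

If $u_i\in A_i$, then $A_i$ contains a path from $u_i$ to $t_i$. Otherwise every successful walk would first leave $A_i$, and the strong Markov property would give $p_i(u_i)\le1/2$.

So if $u_1\in A_1$ and $u_2\in A_2$, disjoint paths exist. If either membership fails, then $i_2=i_1$ has probability at most $3/4$, and $B^\pi_\lambda\le F^*-g/4$.

**Conclusion.** For (i), let $G$ route both $u_i$ through one common vertex, which has edges to both $t_i$. A policy with memory earns at least $F^*-g/8$. Every stationary policy earns at most $F^*-g/4$. The difference is $g/8=1/(1024\lambda)$.

For (ii), suppose we are given a stationary policy within $g/16$ of the best one. If disjoint paths exist, its value exceeds $F^*-g/4$, so $u_i\in A_i$ for both $i$. If they do not exist, this condition fails. The condition can be checked by solving linear systems, which decides the disjoint-paths problem.

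For $\lambda=0$, take one state and $K$ actions. Give each action one self-transition with reward $1-\gamma$ and $b$ with reward zero. Every stationary policy has posterior expected value $1/(b+1)$. As $\gamma\to1$, exploring and then committing approaches the expected maximum of $K$ independent $\mathrm{Beta}(1,b)$ variables. This tends to one as $K\to\infty$. Choose $b$, then $K$, then $\gamma$. ∎

## C Proof of Theorem 4

**One update.** Let $W(\alpha)=V^\pi_{\alpha+k\top}(s)$. We claim that sampling an outcome at any $x$, and updating $\alpha$, cannot increase $W^k$ in expectation.

Freeze the value of $x$ as in Appendix A, now for the fixed policy $\pi$ and the table $\alpha+k\top$. Each target is affine:

$$\varphi_j(z)=a_j+(1-b_j)z,\qquad0\le a_j\le b_j\le1,\quad b_j>0.$$

Put $U=k+\sum_j\alpha_x(j)a_j$ and $Z=k+\sum_j\alpha_x(j)b_j$. The values of $x$ before and after observing $j$ are

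$$v=\frac UZ,\qquad v_j=\frac{U+a_j}{Z+b_j}.$$

Moreover, $W=c_0+c_1v$, where $c_0,c_1\ge0$ do not depend on the counts at $x$. By Minkowski's inequality, it suffices to prove $\mathbb E_j\,v_j^k\le v^k$.

For fixed $b\in(0,1]$, the function

$$f(a)=\Big(\frac{1+a/U}{1+b/Z}\Big)^k-1$$

is convex on $[0,b]$. Let $w=1/U-1/Z$, so that $0\le kw<1$. At the endpoints,

$$f(0)\le\frac1{1+kb/Z}-1\le-\frac{kb}{Z+k},\qquad f(b)\le(1+bw)^k-1\le\frac{kbw}{1-kw}.$$

The last step uses $(1+bw)^k\le e^{kbw}\le1/(1-kbw)$. Interpolating between the endpoints gives

$$(v_j/v)^k-1\le a_j\frac{kw}{1-kw}-(b_j-a_j)\frac{k}{Z+k}.$$

Sum this with weights $\alpha_x(j)$. Since $\sum_j\alpha_x(j)a_j=U-k$ and $\sum_j\alpha_x(j)(b_j-a_j)=Z-U$, the right side becomes

$$k(Z-U)\left[\frac{U-k}{(U-k)Z+kU}-\frac1{Z+k}\right]\le0.$$

This proves the claim.

**Passing to the limit.** Draw $P$ from the belief, then sample outcomes from the state-actions in cyclic order forever. Let $\alpha_t$ be the resulting posteriors. By the claim, $W(\alpha_t)^k$ is a bounded supermartingale.

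The normalised counts converge almost surely to $P$. Discounted values are continuous in $P$, so $W(\alpha_t)\to V^\pi_P(s)$. Bounded convergence proves the first moment inequality. Replacing $r$ by $1-\gamma-r$ and $u$ by $1-u$ proves the second.

**Tails.** Write $W=W(\alpha)$ and let $t>0$. If $W+t\le1$, Markov's inequality gives

$$\Pr\big(V^\pi_P(s)\ge W+t\big)\le\Big(\frac{W}{W+t}\Big)^k\le(1-t)^k\le e^{-kt}.$$

If $W+t>1$, the probability is zero. The lower tail is symmetric. Take $t=\log(2/\delta)/k$. ∎

## D Proof of Theorem 5

Apply Lemma 2 to the table $\alpha+\top$, with $v=Q_{\alpha+\top}(x)$. The extra outcome has target one. Moving it to the other side gives

$$N_xv-(1-v^2)\ \le\ \sum_j\alpha_x(j)\,y_j(Q_{\alpha+e_{x,j}+\top})\ \le\ N_xv-(1-v)^2.\tag{5}$$

Assign the potential $V_{\alpha+\top}(s)$ to belief $\alpha$ and state $s$. The upper inequality in (5) and the supermartingale argument of Appendix A give $B^*_\alpha\le V_{\alpha+\top}$.

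For a greedy action, the lower inequality shows that the expected payoff plus discounted next potential falls short of the potential by at most $\min(1,1/N_x)$. Let $N_t$ be the count total of the action taken at time $t$. Telescoping,

$$B^*_{\alpha_t}(s_t)-B^\sigma_{\alpha_t}(s_t)\le\mathbb E_t\sum_{i\ge0}\gamma^i\min(1,1/N_{t+i})\le\frac\varepsilon2+\mathbb E_t\sum_{i\ge0}\gamma^i\beta_{t+i},$$

where $\beta_t=\min(1,1/N_t)\mathbf 1\{N_t<2H/\varepsilon\}$ and all terms vanish after termination.

Each use of a state-action raises its total by one. Hence $\sum_t\beta_t\le|X|(2+\log(2H/\varepsilon))$ on every path. Whenever the gap exceeds $\varepsilon$, the last conditional expectation exceeds $\varepsilon/2$. The expected number of such times is therefore at most $(2/\varepsilon)H\,\mathbb E\sum_t\beta_t$. ∎

## E Proof of Proposition 6

Write $Q=Q_\ell$, $V=V_\ell$ and $\theta=2L/\ell\le1/10$. Let $m_x$ and $\sigma_x^2$ be the mean and variance of $y=y_j(Q)$ under $j\sim P_x$.

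**Concentration.** Fix $x$. Condition on the sampled state-actions and on all outcomes observed elsewhere. The functions $\varphi_j$ are then fixed.

Apply Bernstein's inequality at each $z\in\{0,1/N,\dots,1\}$, and round $Q(x)$ to this grid. Since $\varphi_j$ is $1$-Lipschitz, rounding adds at most $2+\sqrt{2L}$ to the bound. A Chernoff bound controls $n_x$. After a union bound, with probability at least $1-\delta$, every $x$ satisfies $n_x\ge N\mu(x)/2-L$ and

$$\big|(n_x+\ell)Q(x)-n_xm_x\big|\le\sqrt{2n_x\sigma_x^2L}+5L\le\frac\ell2+n_x\theta\sigma_x^2.$$

Put $\xi_x=3\ell/(N\mu(x))$. It follows that

$$Q(x)\le m_x+\theta\sigma_x^2\ \text{ if }Q(x)>\tfrac12,\qquad Q(x)\ge m_x-\theta\sigma_x^2-\xi_x\ \text{ for all }x.\tag{6}$$

We also use $y^2\le(1-\gamma)+\gamma V(s')^2$, which follows from convexity.

**The critic is nearly a lower bound.** Let $f(z)=z+2\theta z^2-2\theta$, whose slope on $[0,1]$ lies in $[0,2]$. If $V(s)>1/2$, then (6) at the greedy action gives

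$$f(V(s))\le f(m_x)+2\theta\sigma_x^2=\mathbb E f(y)\le\mathbb E\big[r+\gamma f(V(s'))\big].$$

At all other states, $f(V(s))\le1/2\le V^{\hat\pi}_P(s)$. A positive maximum of $f(V)-V^{\hat\pi}_P$ would thus be at most $\gamma$ times itself, which is impossible. Hence $V^{\hat\pi}_P\ge f(V)\ge V-2\theta$.

**The critic competes with covered policies.** Let $g(z)=z-\theta z^2+\theta$, whose slope on $[0,1]$ lies in $[0,1]$. For every $x\in X(s)$, (6) gives

$$g(V(s))\ge g(m_x)-\theta\sigma_x^2-\xi_x=\mathbb E g(y)-\xi_x\ge\mathbb E\big[r+\gamma g(V(s'))\big]-\xi_x.$$

Iterating along $\pi$ yields $V+\theta\ge V^\pi_P-\mathbb E^\pi\sum_t\gamma^t\xi_{x_t}$. The policy uses at most $|\mathcal S|$ state-actions, each with occupancy at most $C\mu(x)$. So the last term, averaged over $\eta$, is at most $3\ell H|\mathcal S|C/N$. Combining the two bounds and using $3\theta=6L/\ell$ completes the proof. ∎
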